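\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cP{\mathcal{P}}
\def\cN{\mathcal{N}}
\def\cB{\mathcal{B}}
\def\cE{\mathcal{E}}
\let\hat\widehat

\title{Minimax Rates for Forest Density Estimation\\ under Misspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax excess risk of forest structured density estimation in $d$ dimensions. The bivariate marginals are $\beta$-H\"older and bounded above and below, and the true density need not be supported by a forest. If it lies within Kullback-Leibler divergence $\Delta\in[0,\infty]$ of a forest density with $k\ge2$ edges, then the optimal excess risk of a $k$-edge estimator is, up to constants,
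\[
\frac{d}{n^{2\beta/(2\beta+1)}}+\frac{k}{n^{\beta/(\beta+1)}}+\frac{k\log d}{n}
+\sqrt{\frac{k\,\min(\Delta,k)\,\log(2+\min(\Delta,d))}{n}} .
\]
A version of the Chow-Liu algorithm attains this rate without knowledge of $\beta$ or $\Delta$. Run to completion, it satisfies an oracle inequality for all $k$ at once, with a remainder that is optimal among all forest estimators. These bounds improve every term of the oracle inequalities of Liu et al.\ (2011) by a power of $n$. The proofs rest on information inequalities that control the near ties of a maximum spanning tree in terms of $\Delta$.
\end{abstract}

\tableofcontents

\section{Introduction}

A density $p$ of many variables can be estimated from a sample of moderate size only if some structure is imposed on the estimate. A convenient nonparametric choice is to require that its conditional independence graph be a forest. Among the densities supported by a given forest $F$, the closest to $p$ in Kullback-Leibler divergence is
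\begin{equation}\label{eq.forest}
p_F(x)=\prod_{i=1}^d p_i(x_i)\prod_{ij\in F}\frac{p_{ij}(x_i,x_j)}{p_i(x_i)\,p_j(x_j)},
\end{equation}
where $p_i$ and $p_{ij}$ are the marginals of $p$. The best forest maximizes the total mutual information of its edges and can be found greedily \citep{Kruskal,ChowLiu}.

\citet{Liu11} analyzed this approach for continuous variables, without assuming that $p$ is a forest density. Let $R$ be the expected negative log-likelihood, and let $R_k^*$ be its minimum over forest densities with at most $k$ edges. For $\beta$-H\"older bivariate marginals that are bounded above and below, they showed that a kernel estimator $\hat p$ with $k$ edges satisfies
\begin{equation}\label{eq.old}
R(\hat p)-R_k^*=O_P\left(k\sqrt{\frac{\log (nd)}{n^{\beta/(\beta+1)}}}+d\sqrt{\frac{\log (nd)}{n^{2\beta/(2\beta+1)}}}\right).
\end{equation}
For a forest with $\hat k$ edges chosen on held-out data, they obtained the same bound relative to the best fitted forest, with $k$ replaced by $k^*+\hat k$, where $k^*$ is the size of that forest.

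In this paper we find the optimal rate under the same assumptions on $p$. The rate depends on the divergence $\Delta_k$ from $p$ to the nearest $k$-edge forest density. Put
\begin{equation}\label{eq.psi}
\psi_n(k)=\frac{d}{n^{2\beta/(2\beta+1)}}+\frac{k}{n^{\beta/(\beta+1)}}+\frac{k\log d}{n}.
\end{equation}
We construct nested forests $\hat F^{(k)}$ with at most $k$ edges, ending in a forest $\hat F$, such that for every $k$,
\begin{align}
\E R(\hat p_{\hat F^{(k)}})-R_k^*&\le C\psi_n(k)+C\sqrt{\frac{k(\Delta_k\wedge k)\log(2+(\Delta_k\wedge d))}{n}},\label{eq.new1}\\
\E R(\hat p_{\hat F})-R_k^*&\le C\psi_n(k)+C\sqrt{\frac{k(\Delta_k\wedge k)\log(2+(\Delta_k\wedge k))}{n}}.\label{eq.new2}
\end{align}
For every $k\ge2$ and every bound on $\Delta_k$, the first inequality is minimax optimal among $k$-edge estimators and the second is minimax optimal among all forest estimators. This includes the logarithmic factors.

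For example, take $\beta=2$ and $k=d-1$. The bound \eqref{eq.old} tends to zero when $d=o(n^{1/3}/\sqrt{\log n})$. The exact condition for uniform risk consistency turns out to be $d=o(\sqrt{n/\log n})$ in general, and $d=o(n^{2/3})$ if $\Delta_k$ is bounded. Our estimator is not the kernel estimator of \citet{Liu11}. It does not need $\beta$, but it does use an upper bound on $\beta$ and bounds on the bivariate marginals.

The main difficulty is the last term of \eqref{eq.new1}, which is the cost of choosing between edges of nearly equal mutual information. A union bound over edges gives $k\sqrt{(\log d)/n}$ however well the model fits. We show that each near tie forces a conditional dependence that the best tree cannot represent, and that these dependences add up to at most a multiple of $\Delta_k$. A second inequality limits the number of near ties at any one place in the tree. It is this inequality that replaces $\log d$ by $\log(2+\Delta_k)$.

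Several papers have continued the work of \citet{Liu11}. \citet{Liu12} proved exponential concentration for a mutual information estimator under second order smoothness, and deduced optimal estimation when $p$ is itself a forest density. \citet{Singh} extended the concentration result to general $\beta$, under a boundary condition. With a union bound, their result bounds the cost of selecting the forest by a multiple of $k(n^{-\beta/(\beta+2)}+\sqrt{(\log d)/n})$. \citet{Gyorfi} obtained the $L_1$ rate $n^{-1/4}$ for Lipschitz marginals that need not be bounded below, in fixed dimension and with constants that depend on the gaps between the mutual informations.

The closest results concern finite alphabets. \citet{BGPV} showed that, up to logarithms, a tree with excess risk $\varepsilon$ requires $d/\varepsilon$ observations if $p$ is a tree distribution and $d^2/\varepsilon^2$ in general; see also \citet{DP}, and \citet{BGJSV} for estimators that are mixtures of trees. These two sample sizes are the discrete counterparts of the cases $\Delta_{d-1}=0$ and $\Delta_{d-1}=\infty$ of \eqref{eq.new1}. The slow rate is typical of procedures that must select a single model \citep{JRT}. We know of no earlier determination of the rate between the two extremes.

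Section~\ref{sec.prelim} fixes notation and Section~\ref{sec.method} describes the estimator. Section~\ref{sec.theory} states the upper and lower bounds. Section~\ref{sec.ties} presents the inequalities for near ties. All proofs are in the appendix.

\section{Preliminaries and Notation}\label{sec.prelim}

We observe $n\ge3$ independent copies of a vector $X$ with density $p$ on $[0,1]^d$. Throughout, $d\ge2$ and $\log d\le n$. A forest on $V=\{1,\dots,d\}$ is identified with its edge set. For numbers $w_e$ indexed by pairs of nodes we write $w(F)=\sum_{e\in F}w_e$. Let
\[
r_{ij}=\frac{p_{ij}}{p_i\,p_j},\qquad I_{ij}=I(X_i;X_j)=\int p_{ij}\log r_{ij}.
\]
A density $q$ is \emph{supported by} $F$ if $q=q_F$ in the sense of \eqref{eq.forest}. Let $\cP_d^{(k)}$ be the set of densities supported by a forest with at most $k$ edges, and let $\cP_d=\cP_d^{(d-1)}$. The risk of $q$ is $R(q)=-\int p\log q$, and $D(\cdot\|\cdot)$ is the Kullback-Leibler divergence. The following is due to \citet{ChowLiu} and \citet{Bach}; the entropies and mutual informations in it are finite under our assumptions.

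\begin{proposition}\label{prop.cl}
If $q$ is supported by $F$, then $R(q)\ge R(p_F)=\sum_iH(X_i)-I(F)$. Moreover, $D(p\|p_F)=D(p\|\prod_ip_i)-I(F)$.
\end{proposition}

Kruskal's algorithm scans pairs in decreasing order of their nonnegative weights, and accepts each pair that does not close a cycle. We use three standard facts.
\begin{itemize}
\item[(F1)] The first $k$ accepted edges have maximum weight among forests with at most $k$ edges.
\item[(F2)] On any cycle, the edge that is scanned last is rejected.
\item[(F3)] Each endpoint of a pair of weight $t$ lies on an accepted edge of weight at least $t$.
\end{itemize}
Let $T$ be the spanning tree produced from the weights $I_e$, and let $T_k$ consist of its first $k$ edges. Put $\Delta_T=D(p\|p_T)$. By Proposition~\ref{prop.cl} and (F1),
\begin{equation}\label{eq.delta}
R_k^*=\min_{q\in\cP_d^{(k)}}R(q)=R(p_{T_k}),\qquad
\Delta_k=\min_{q\in\cP_d^{(k)}}D(p\|q)=\Delta_T+I(T\setminus T_k).
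\end{equation}
The value $\Delta_k=\infty$ is allowed.

\section{Adaptive Density Estimation for Forests}\label{sec.method}

The procedure takes as input an integer $\bar\beta\ge\beta$ and bounds $0<c_1<1<c_2$ on the bivariate marginals. Set $\alpha=(c_1/c_2)^2$. Take three disjoint subsamples of size $n'=\lfloor n/3\rfloor$, with empirical measures $\P_0,\P_1,\P_2$. The first two are used for the marginals and the third for the forest.

\subsection{Step 1: Fitting compatible marginals}

Let $f$ be a marginal of $p$ of dimension $\nu\in\{1,2\}$. For $0\le j\le\log_2n$, let $\{\chi_l\}$ be an orthonormal basis of the functions that are polynomials of degree at most $\bar\beta$ on each dyadic cube of side $2^{-j}$. Let $f_j$ be the $L_2$ projection of $\tilde f_j=\sum_l(\P_0\chi_l)\chi_l$ onto the convex set of densities with values in $[c_1,c_2]$. This amounts to adding a constant and truncating. Let $\bar f$ be the $f_j$ that minimizes $\|f_j\|_2^2-2\P_1f_j$.

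We take $\hat p_i=\bar p_i$, and adjust each $\bar p_{ij}$ so that its marginals become $\hat p_i$ and $\hat p_j$. Given a density $q(x,y)$ with first marginal $q_1$, and a target marginal $g$, define
\begin{equation}\label{eq.match}
q'(x,y)=(g\wedge q_1)(x)\,q(y|x)+(g-q_1)_+(x)\,
\frac{\int(q_1-g)_+(x')\,q(y|x')\,dx'}{\int(q_1-g)_+},
\end{equation}
with $q'=q$ if $g=q_1$ almost everywhere. This moves the first coordinate by a maximal coupling. Apply \eqref{eq.match} to $\bar p_{ij}$ with target $\hat p_i$, and then apply it in the second coordinate with target $\hat p_j$. Call the result $\hat p_{ij}$, and set
\[
\hat r_{ij}=\frac{\hat p_{ij}}{\hat p_i\,\hat p_j},\qquad
\hat p_F=\prod_i\hat p_i\prod_{e\in F}\hat r_e .
\]
Since the marginals are compatible, $\hat p_F$ is a probability density supported by $F$.

\subsection{Step 2: Growing the forest on held-out data}

Let $\eta=\log(nd^2)/n'$. For each pair $e$ compute a weight, a threshold, and a screened weight:
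\[
\hat w_e=\P_2\log\hat r_e,\qquad
\sigma_e=\sqrt{2c_2\eta}\,\|\log\hat r_e\|_2+\eta\log(1/\alpha),\qquad
\tilde w_e=\hat w_e\,\mathbf 1\{\hat w_e>\sigma_e\}.
\]
Run Kruskal's algorithm with the weights $\tilde w_e$ on the pairs for which $\tilde w_e>0$. Let $\hat F$ be the output, and let $\hat F^{(k)}$ consist of its first $k$ edges, or of all its edges if there are fewer than $k$.

Held-out edge weights were proposed by \citet{Liu11}, and thresholding of the Chow-Liu algorithm was studied by \citet{Tan}. The threshold $\sigma_e$ is a confidence radius for $w_e=\int p_e\log\hat r_e$, the amount by which the edge $e$ lowers the risk.

\section{Statistical Properties}\label{sec.theory}

The letters $c$ and $C$ denote positive constants that depend only on $\beta,\bar\beta,L,c_1,c_2$, and whose values may differ between occurrences. We write $a\asymp b$ if $cb\le a\le Cb$.

\subsection{Assumptions on the density}

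Let $\Sigma(\beta,L)$ be the class of functions $f$ on $[0,1]$ or $[0,1]^2$ such that $|f(x)-P_{x_0}(x)|\le L\|x-x_0\|_2^\beta$ for all $x$ and $x_0$. Here $P_{x_0}$ is the Taylor polynomial of $f$ at $x_0$ of degree $\lceil\beta\rceil-1$.

\begin{assumption}\label{assump}
For all $i\ne j$:
\begin{itemize}
\item[(D1)] $p_i$ and $p_{ij}$ belong to $\Sigma(\beta,L)$;
\item[(D2)] $c_1\le p_{ij}\le c_2$.
\end{itemize}
\end{assumption}

These are the conditions of \citet{Liu11}. Nothing is assumed about marginals of three or more variables. By (D2), $c_1\le p_i\le c_2$ and $\alpha\le r_e\le1/\alpha$.

\subsection{Oracle inequalities}

The first lemma records the accuracy of Step 1.

\begin{lemma}\label{lem.marg}
Suppose that Assumption~\ref{assump} holds.
\begin{itemize}
\item[(a)] Let $f$ be a marginal of dimension $\nu\in\{1,2\}$ and let $t\ge1$. With probability at least $1-2e^{-t}$, we have $\|\bar f-f\|_2^2\le C(n^{-2\beta/(2\beta+\nu)}+t/n)$.
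\item[(b)] For all values of the data, $\hat p_{ij}$ has marginals $\hat p_i$ and $\hat p_j$, we have $\alpha\le\hat r_{ij}\le1/\alpha$, and
\[
\|\hat p_{ij}-p_{ij}\|_2\le C\bigl(\|\bar p_{ij}-p_{ij}\|_2+\|\hat p_i-p_i\|_2+\|\hat p_j-p_j\|_2\bigr).
\]
\end{itemize}
\end{lemma}

The second lemma splits the error of an edge weight into a second order term and a fluctuation whose variance is at most a multiple of $I_e/n$. Let $\epsilon=\alpha/8$ and
\[
\zeta_e=\min\bigl\{|\P_2\log r_e-I_e|,\ \epsilon I_e\bigr\}.
\]

\begin{lemma}\label{lem.weights}
Under Assumption~\ref{assump} there are a number $\lambda\asymp n^{-\beta/(\beta+1)}+(\log d)/n$ and an event $\Omega$ with $\P(\Omega^c)\le4/n$ on which, for every pair $e$,
\[
|w_e-I_e|\le\lambda,\qquad |\tilde w_e-I_e|\le\zeta_e+\lambda,\qquad \tilde w_e>0\ \Rightarrow\ w_e>0 .
\]
Moreover, $\P(\zeta_e>x)\le2\exp(-cnx^2/I_e)$ whenever $x>0$ and $I_e>0$.
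\end{lemma}

We begin with a prescribed number of edges.

\begin{theorem}[Fixed forest size]\label{thm.fixed}
Under Assumption~\ref{assump}, for every $0\le k\le d-1$,
\[
\E R(\hat p_{\hat F^{(k)}})-R_k^*\le C\psi_n(k)+C\sqrt{\frac{k(\Delta_k\wedge k)\log(2+(\Delta_k\wedge d))}{n}} .
\]
\end{theorem}

The last term is at most $Ck\sqrt{(\log d)/n}$, and it vanishes if $p\in\cP_d^{(k)}$. No separation between the mutual informations is required. The excess risk is nonnegative, so the bound also holds in the $O_P$ sense of \eqref{eq.old}. The complete forest $\hat F$ competes with all sizes at once.

\begin{theorem}[Data-dependent forest size]\label{thm.adaptive}
Under Assumption~\ref{assump},
\[
\E R(\hat p_{\hat F})\le\min_{0\le k\le d-1}\left\{R_k^*+C\psi_n(k)+C\sqrt{\frac{k(\Delta_k\wedge k)\log(2+(\Delta_k\wedge k))}{n}}\right\}.
\]
\end{theorem}

For their held-out procedures, \citet{Liu11} use the benchmark $\min_FR(\hat p_F)$. For that benchmark a short argument removes both $\hat k$ and the term proportional to $d$.

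\begin{theorem}\label{thm.fitted}
Assume only (D2). Let $F^*$ minimize $R(\hat p_F)$ over all forests, and let $k^*=|F^*|$. With probability at least $1-1/n$,
\[
R(\hat p_{\hat F})-R(\hat p_{F^*})\le Ck^*\sqrt{\frac{\log(nd)}{n}} .
\]
\end{theorem}

\subsection{Minimax optimality}

Let $\mathcal H(k,\Delta)$ be the class of densities that satisfy Assumption~\ref{assump} and have $\Delta_k\le\Delta$. For a set $\mathcal Q$ of densities, define
\[
\mathcal M(\mathcal Q)=\inf_{\hat q}\ \sup_{p\in\mathcal H(k,\Delta)}\bigl\{\E R(\hat q)-R_k^*\bigr\},
\]
where the infimum is over all estimators with values in $\mathcal Q$.

\begin{theorem}[Minimax rates]\label{thm.minimax}
Let $\beta,L>0$ and $0<c_1<1<c_2$. For all $2\le k\le d-1$ and all $\Delta\in[0,\infty]$,
\begin{align*}
\mathcal M(\cP_d^{(k)})&\asymp\psi_n(k)+\sqrt{\frac{k(\Delta\wedge k)\log(2+(\Delta\wedge d))}{n}},\\
\mathcal M(\cP_d)&\asymp\psi_n(k)+\sqrt{\frac{k(\Delta\wedge k)\log(2+(\Delta\wedge k))}{n}} .
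\end{align*}
The lower bound $c\,\psi_n(k)$ holds for arbitrary density estimators.
\end{theorem}

The hard instances explain the logarithm. When $\Delta\le k$, they have of order $2+\Delta$ strongly dependent \emph{hubs} and about $k/2$ \emph{leaves}. Each leaf has mutual information of order $\Delta/k$ with every hub, and slightly more with one of them, which the estimator has to find. Each further hub adds a constant to the divergence from the model, so $\Delta$ limits the number of choices. A leaf that chooses between two hubs is analogous to the three-variable example of \citet{BGPV}.

\section{Near Ties in the Oracle Tree}\label{sec.ties}

The results of this section concern the population only, and use only (D2). Assume that $\Delta_T<\infty$ and put $\ell=\log(2+\Delta_T)$. For functions of $(x_v,x_u)$, the symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ without subscript refer to $L_2(p_v\otimes p_u)$.

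\begin{definition}
A pair $vu\notin T$ is a \emph{rival} if $I_{vu}>0$ and $\min(I_{vz},I_{zu})\le(1+\alpha)I_{vu}$ for every third node $z$.
\end{definition}

When the weights have small relative error, the rivals are the only pairs outside $T$ that Kruskal's algorithm can accept. A triangle test of this form is used to prune networks by \citet{Margolin}. For distinct nodes $v,z,u$ let
\[
r_{vzu}(x_v,x_u)=\int r_{vz}(x_v,x_z)\,r_{zu}(x_z,x_u)\,p_z(x_z)\,dx_z .
\]
This is what $r_{vu}$ would be if $X_v$ and $X_u$ were independent given $X_z$. The strong data processing inequality under a Doeblin condition \citep[see][]{Raginsky} shows that a rival is far from having this form.

\begin{lemma}\label{lem.rival}
For distinct $v,z,u$ we have $\|r_{vu}-r_{vzu}\|^2\le C\,I(X_v;X_u\mid X_z)$. If $vu$ is a rival, then also $I_{vu}\le C\|r_{vu}-r_{vzu}\|^2$.
\end{lemma}

Call a set of nodes \emph{connected} if it induces a subtree of $T$. Two disjoint connected sets $A$ and $B$ are \emph{adjacent} if an edge $e\in T$ joins them. This edge is unique, and we define
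\[
\gamma(A,B)=I(X_A;X_B)-I_e\ge0 .
\]
The next lemma bounds these quantities in all directions simultaneously.

\begin{lemma}\label{lem.branch}
Partition $V$ into connected blocks. For each block $A$ there is a family $\cB_A$ of connected sets adjacent to $A$, with union $V\setminus A$, such that the numbers $\gamma_A=\sum_{B\in\cB_A}\gamma(A,B)$ satisfy $\sum_A\gamma_A\le3\Delta_T$.
\end{lemma}

Many rivals at a single node require either much information or a large value of $\Delta_T$.

\begin{lemma}\label{lem.log}
Let $B$ be connected and let $v\notin B$. If $B$ contains $m$ nodes $u$ such that $vu$ is a rival and $I_{vu}\ge t>0$, then
\[
t\log(1+m)\le C\bigl(I(X_v;X_B)+t\ell\bigr).
\]
\end{lemma}

For a set $\cN$ of pairs with ordered weights $I_{(1)}\ge I_{(2)}\ge\cdots$, put
\[
\iota(\cN)=I_{(1)},\qquad\Gamma(\cN)=\max_jI_{(j)}\log(1+j),
\]
with both equal to zero if $\cN$ is empty. We will see that the expected maximum of $\zeta_e$ over $\cN$ is at most $C\sqrt{\Gamma(\cN)/n}$.

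\begin{theorem}[Near ties]\label{thm.ties}
Every forest $G$ of rivals satisfies $I(G)\le C\Delta_T$. Further, let $\tau>0$, and partition $V$ into the components of $\{e\in T:I_e>\tau\}$. For a block $A$, let $\cN_A$ be the set of rivals with exactly one endpoint in $A$. Then $\sum_A\iota(\cN_A)\le C\Delta_T$, and every collection $\mathcal A$ of blocks satisfies
\[
\sum_{A\in\mathcal A}\Gamma(\cN_A)\le C\bigl(\Delta_T\log(2+\Delta_T)+|\mathcal A|\,\tau\bigr).
\]
\end{theorem}

The device of contracting the strong edges of a tree also appears in \citet{BBK}, where it is used for Ising models under a local total variation loss.

\section{Conclusion}

We have determined, up to constants, how the excess risk of forest density estimation depends on the sample size, the dimension, the number of edges and the misspecification. Kruskal's algorithm on screened held-out weights attains the optimal rate, and it adapts to the smoothness, the forest size and the misspecification. The lower bound in (D2) is used in an essential way in Lemma~\ref{lem.rival}. We do not know the optimal dependence on $\Delta$ for marginals that may vanish.

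\appendix

\section{Proofs}

We use three standard inequalities \citep[Chapters 2, 4 and 12]{BLM}. Let $\P_n$ be the empirical measure of $n$ independent draws from $P$.
\begin{itemize}
\item \emph{Bernstein.} If $|g|\le B$ and $Pg^2\le v$, then $|(\P_n-P)g|\le\sqrt{2vt/n}+Bt/n$ with probability at least $1-2e^{-t}$.
\item \emph{Talagrand.} For a separable class of such functions, $Z=\sup_g|(\P_n-P)g|$ is at most a universal constant times $\E Z+\sqrt{vt/n}+Bt/n$, with probability at least $1-e^{-t}$.
\item \emph{Donsker-Varadhan.} For bounded $g$, we have $D(P\|Q)\ge\E_Pg-\log\E_Qe^g$.
\end{itemize}
Also, for densities $f,g$ on a unit cube with values in $[c,C]$, Taylor's formula gives
\begin{equation}\label{eq.equiv}
D(f\|g)\asymp\|f-g\|_2^2\asymp\|\log f-\log g\|_2^2 .
\end{equation}
In particular, $I_e\asymp\|\log r_e\|_2^2$.

\subsection{Proof of Lemma~\ref{lem.marg}}

(a) Let $\Pi_j$ be the orthogonal projection onto the piecewise polynomials at level $j$, a space of dimension $M\asymp2^{j\nu}$. By (D1), $\|f-\Pi_jf\|_2\le C2^{-j\beta}$. By rescaling each cube, $\|\Pi_jg\|_\infty\le C\|g\|_\infty$. Put $\rho^2=(M+t)/n$ and
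\[
Z=\sup\Bigl\{\Bigl|\int(\tilde f_j-\Pi_jf)\,g\Bigr|:\ \|g\|_2\le\rho,\ \|g\|_\infty\le c_2\Bigr\}.
\]
The integral equals $(\P_0-P)\Pi_jg$, and $\E Z\le\rho\,\E\|\tilde f_j-\Pi_jf\|_2\le\rho\sqrt{c_2M/n'}$. By Talagrand's inequality, $Z\le C\rho^2$ with probability at least $1-e^{-t}$.

Let $g=f_j-f$, so that $\|g\|_\infty\le c_2$. Since $f_j$ is the projection of $\tilde f_j$ onto a convex set containing $f$, we have $\|g\|_2^2\le\int(\tilde f_j-f)g$. If $\|g\|_2>\rho$, the function $\rho g/\|g\|_2$ is admissible in the definition of $Z$. Hence in all cases
\[
\|g\|_2\le\rho+Z/\rho+C2^{-j\beta}.
\]
Choose $j$ with $2^j\asymp n^{1/(2\beta+\nu)}$. This shows that $\min_j\|f_j-f\|_2^2\le C(n^{-2\beta/(2\beta+\nu)}+t/n)$ with probability at least $1-e^{-t}$.

Up to a term free of $j$, the selection criterion is $\|f_j-f\|_2^2-2(\P_1-P)(f_j-f)$. Condition on $\P_0$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-t}$,
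\[
2|(\P_1-P)(f_j-f)|\le\tfrac12\|f_j-f\|_2^2+C(t+\log n)/n\quad\text{for all }j.
\]
Then $\|\bar f-f\|_2^2\le3\min_j\|f_j-f\|_2^2+C(t+\log n)/n$, which proves (a).

(b) Let $q_2$ be the second marginal of $q$. Integrating \eqref{eq.match} and using $\int(g-q_1)_+=\int(q_1-g)_+$ shows that $q'$ has marginals $g$ and $q_2$. Each $q'(\cdot|x)$ is a mixture of the densities $q(\cdot|x')$. Therefore the bounds $\alpha\le q(y|x)/q_2(y)\le1/\alpha$, which hold for $\bar p_{ij}$, pass to $q'$. They also give $|q'-q|(x,y)\le(c_2/\alpha)|g-q_1|(x)$. The same reasoning applies to the second adjustment. Finally, the marginals of $\bar p_{ij}$ are within $L_2$ distance $\|\bar p_{ij}-p_{ij}\|_2$ of $p_i$ and $p_j$, and the triangle inequality completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem.weights}}

Let $\lambda_0=n^{-\beta/(\beta+1)}+(\log d)/n$, so that $\eta\le C\lambda_0$. Apply Lemma~\ref{lem.marg} with $t=\log(nd^2)$. With probability at least $1-2/n$, every $\hat p_i$ and $\hat p_{ij}$ has squared $L_2$ error at most $C\lambda_0$. We have
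\[
w_{ij}-I_{ij}=D(p_i\|\hat p_i)+D(p_j\|\hat p_j)-D(p_{ij}\|\hat p_{ij}).
\]
So on this event \eqref{eq.equiv} gives
\[
|w_e-I_e|\le C\lambda_0,\qquad\|\log(\hat r_e/r_e)\|_2^2\le C\lambda_0,\qquad
\sigma_e\le C\sqrt{I_e\lambda_0}+C\lambda_0 .
\]
Condition on the first two subsamples. By Bernstein's inequality and a union bound, with probability at least $1-1/n$,
\begin{equation}\label{eq.conf}
|\hat w_e-w_e|\le\sigma_e\quad\text{for all }e.
\end{equation}
This step does not use (D1). In the same way, outside a further event of probability $1/n$, we have $|(\P_2-P)\log(\hat r_e/r_e)|\le C\lambda_0$ for all $e$. Let $\Omega$ be the event that all of these bounds hold.

Suppose that $\hat w_e>\sigma_e$. Then $w_e>0$ by \eqref{eq.conf}. Also $|\tilde w_e-I_e|=|\hat w_e-I_e|$ is at most $|\P_2\log r_e-I_e|+C\lambda_0$, and at most $\sigma_e+C\lambda_0\le\epsilon I_e+C\lambda_0$.

Suppose instead that $\hat w_e\le\sigma_e$. Then $I_e\le2\sigma_e+C\lambda_0\le C\sqrt{I_e\lambda_0}+C\lambda_0$, so $|\tilde w_e-I_e|=I_e\le C\lambda_0$. In both cases the claims hold with $\lambda=C\lambda_0$.

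For $x<\epsilon I_e$ the tail bound follows from Bernstein's inequality, since $\log r_e$ is bounded and has second moment at most $CI_e$. For larger $x$ the probability is zero. \qed

\subsection{Proof of Theorem~\ref{thm.fixed}}

We use Theorem~\ref{thm.ties}, which is proved independently below. First we note a maximal inequality. Let $\cN$ be a fixed set of pairs; pairs with $I_e=0$ have $\zeta_e=0$ and can be ignored. By Lemma~\ref{lem.weights}, for a sufficiently large constant $K$,
\[
\P\Bigl(\max_{e\in\cN}\zeta_e>K\sqrt{\Gamma(\cN)/n}+x\Bigr)
\le2\sum_{j\ge1}(1+j)^{-cK^2}e^{-cnx^2/\iota(\cN)}\le2e^{-cnx^2/\iota(\cN)} .
\]
Thus there is a random variable $Y_\cN\ge0$ with
\begin{equation}\label{eq.max}
\max_{e\in\cN}\zeta_e\le C\sqrt{\Gamma(\cN)/n}+Y_\cN,\qquad\E Y_\cN^2\le C\iota(\cN)/n .
\end{equation}
In particular, $\E\max_{e\in\cN}\zeta_e\le C\sqrt{\Gamma(\cN)/n}$.

For every forest $F$,
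\begin{equation}\label{eq.decomp}
R(\hat p_F)-R_k^*=\sum_iD(p_i\|\hat p_i)+I(T_k)-w(F).
\end{equation}
By Lemma~\ref{lem.marg}(a) and \eqref{eq.equiv}, the sum has expectation at most $Cdn^{-2\beta/(2\beta+1)}$. Each of the three terms is bounded by $Cd$ in absolute value, so $\Omega^c$ contributes at most $Cd/n$. On $\Omega$ we have $w(\hat F^{(k)})\ge I(\hat F^{(k)})-k\lambda$. It therefore remains to bound $\E[\cE_k\mathbf 1_\Omega]$ for $k\ge1$, where
\[
\cE_k=I(T_k)-I(\hat F^{(k)})\ge0 .
\]
From now on we work on $\Omega$. By (F1), $\tilde w(\hat F^{(k)})\ge\tilde w(T_k)$. Cancelling the common edges gives
\begin{equation}\label{eq.basic}
\cE_k\le\zeta(\hat F^{(k)}\setminus T_k)+\zeta(T_k\setminus\hat F^{(k)})+2k\lambda .
\end{equation}
Write $\Delta=\Delta_k$.

\medskip\noindent\textbf{Case 1: $\Delta>k$.}
Let $\cN$ be the set of all pairs. Since $I_e\le C$, we have $\Gamma(\cN)\le C\log d$. Suppose that $t=I_{(j)}>0$. By (F3), the $j$ heaviest pairs touch at most $2I(T)/t$ nodes. By \eqref{eq.delta}, $I(T)\le Ck+\Delta\le C\Delta$. Hence $j\le(C\Delta/t)^2$, and since $t\le C$ we get $t\log(1+j)\le C\log(2+\Delta)$. So $\Gamma(\cN)\le C\log(2+(\Delta\wedge d))$. By \eqref{eq.basic}, $\cE_k\le2k(\max_e\zeta_e+\lambda)$, and the claim follows from \eqref{eq.max}.

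\medskip\noindent\textbf{Case 2: $\Delta\le k$.}
If $I_e>\lambda/\epsilon$, then $|\tilde w_e-I_e|\le2\epsilon I_e=\alpha I_e/4$. Since $(1-\alpha/4)(1+\alpha)\ge1+\alpha/4$, it follows that
\begin{equation}\label{eq.order}
I_f>\lambda/\epsilon\ \text{ and }\ I_e>(1+\alpha)I_f\quad\Longrightarrow\quad e\text{ is scanned before }f .
\end{equation}
Let $G=\{f\in\hat F^{(k)}\setminus T:I_f>\lambda/\epsilon\}$. By \eqref{eq.order} and (F2) applied to triangles, every edge of $G$ is a rival. Theorem~\ref{thm.ties} gives $I(G)\le C\Delta$. In particular, $G$ is empty if $\Delta=0$.

\emph{The edges of $G$.} Suppose that $\Delta>0$, and let $\tau_j=2^j\Delta/k$. Split $G$ into
\[
G_0=\{f\in G:I_f\le\tau_0\},\qquad G_j=\{f\in G:\tau_{j-1}<I_f\le\tau_j\}\quad(j\ge1).
\]
From $|G|\le k$ and $I(G)\le C\Delta$ we get $|G_j|\le m_j:=Ck2^{-j}$.

Fix $j$ and consider the blocks of Theorem~\ref{thm.ties} for $\tau=2\tau_j$; they are not random. By \eqref{eq.order}, the edges of $T$ inside blocks are scanned before all edges of $G_j$. If these edges together with $G_j$ contained a cycle, its last scanned edge would lie in $G_j$, contrary to (F2). Hence $G_j$ remains a forest when the blocks are contracted. By rooting this forest, we can assign to the edges $f\in G_j$ distinct blocks $A$ with $f\in\cN_A$. By \eqref{eq.max}, the Cauchy-Schwarz inequality and Theorem~\ref{thm.ties},
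\[
\zeta(G_j)\le C\sqrt{\frac{m_j\bigl(\Delta\log(2+\Delta)+m_j\tau_j\bigr)}{n}}+\Bigl(m_j\sum_AY_{\cN_A}^2\Bigr)^{1/2},
\]
where the sum is over all blocks. Here $m_j\tau_j\le C\Delta$ and $\sum_A\E Y_{\cN_A}^2\le C\Delta/n$. Since $\sum_j\sqrt{m_j}\le C\sqrt k$, we obtain
\[
\E[\zeta(G)\mathbf 1_\Omega]\le C\sqrt{k\Delta\log(2+\Delta)/n}.
\]

\emph{The other added edges.} An edge of $\hat F^{(k)}\setminus T_k$ outside $G$ either has $I_f\le\lambda/\epsilon$, and so $\zeta_f\le\lambda$, or belongs to $T\setminus T_k$. Edges of the second kind contribute at most $(k\sum_{e\in T\setminus T_k}\zeta_e^2)^{1/2}$ to \eqref{eq.basic}. This has expectation at most $C\sqrt{k\Delta/n}$, because $\E\zeta_e^2\le CI_e/n$ and $I(T\setminus T_k)\le\Delta$. The same classification shows that
\[
I(\hat F^{(k)}\setminus T_k)\le C(\Delta+k\lambda).
\]

\emph{The omitted edges.} Let $Z=\sum_{e\in T_k}\zeta_e^2/I_e$, with $0/0=0$. Then $\E Z\le Ck/n\le Ck\lambda$. Since $I(T_k\setminus\hat F^{(k)})=\cE_k+I(\hat F^{(k)}\setminus T_k)$, the Cauchy-Schwarz inequality gives
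\[
\zeta(T_k\setminus\hat F^{(k)})\le\sqrt{Z(\cE_k+C\Delta+Ck\lambda)}
\le\tfrac12\cE_k+C\bigl(Z+k\lambda+\sqrt{Z\Delta}\bigr).
\]
Substitute these bounds in \eqref{eq.basic}, move $\cE_k/2$ to the left side, and take expectations. The result is
\[
\E[\cE_k\mathbf 1_\Omega]\le Ck\lambda+C\sqrt{k\Delta\log(2+\Delta)/n},
\]
which is the required bound because $\Delta\le k<d$. \qed

\subsection{Proof of Theorem~\ref{thm.adaptive}}

On $\Omega$ every edge of $\hat F$ has $w_e>0$, so $R(\hat p_{\hat F})\le R(\hat p_{\hat F^{(j)}})$ for all $j$. Fix $k$. If $k=0$, or $\Delta_k\le k$, or $d\le2k$, the bound follows from the preceding proof with $j=k$.

In the remaining case we take $j=2k\le d-1$. Let $t$ be the smallest weight in $T_{2k}$, and let $\cN=\{e:I_e>t\}$. By (F3), all endpoints of pairs in $\cN$ are nodes of $T_{2k}$. Hence $|\cN|\le(4k)^2$ and $\Gamma(\cN)\le C\log(2+k)$. Pairs outside $\cN$ have $\zeta_e\le t/8$. Let $\zeta^*=\max_{e\in\cN}\zeta_e$, with $\zeta^*=0$ if $\cN$ is empty. Since $I(T_{2k})\ge I(T_k)+kt$, inequality \eqref{eq.basic} for $2k$ gives, on $\Omega$,
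\[
I(T_k)-I(\hat F^{(2k)})\le\cE_{2k}-kt\le4k(\zeta^*+t/8+\lambda)-kt\le4k(\zeta^*+\lambda).
\]
By \eqref{eq.max}, $\E\zeta^*\le C\sqrt{\log(2+k)/n}$. Now apply \eqref{eq.decomp} to $\hat F$ as before, using $w(\hat F)\ge I(\hat F^{(2k)})-2k\lambda$ on $\Omega$. \qed

\subsection{Proof of Theorem~\ref{thm.fitted}}

Let $\sigma=\max_e\sigma_e\le C\sqrt{\log(nd)/n}$, and suppose that \eqref{eq.conf} holds. Every pair satisfies $w_e\le\tilde w_e+2\sigma$. Every edge of $\hat F$ satisfies $w_e>0$ and $\tilde w_e\le w_e+\sigma$. By (F1),
\[
w(F^*)\le\tilde w(F^*)+2k^*\sigma\le\tilde w(\hat F^{(k^*)})+2k^*\sigma\le w(\hat F)+3k^*\sigma .
\]
Finally, $R(\hat p_{\hat F})-R(\hat p_{F^*})=w(F^*)-w(\hat F)$. \qed

\subsection{Proof of Theorem~\ref{thm.minimax}}

The upper bounds follow from Theorems~\ref{thm.fixed} and~\ref{thm.adaptive}, whose remainders are nondecreasing in $\Delta_k$. It suffices to prove the lower bound for each term separately. When $\Delta_k=0$, the excess risk of $\hat q$ equals $D(p\|\hat q)$.

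\medskip\noindent\textbf{The two smoothness terms.}
Let $\nu\in\{1,2\}$ and $M=\lceil n^{1/(2\beta+\nu)}\rceil$. Fix a smooth function $\chi\ne0$ with compact support in $(0,1)$ and integral zero. For signs $\omega_z$ indexed by $z\in\{0,\dots,M-1\}^\nu$, put
\[
f_\omega(x)=1+aM^{-\beta}\sum_z\omega_z\prod_{l=1}^\nu\chi(Mx_l-z_l).
\]
If the constant $a>0$ is small, these densities lie in $\Sigma(\beta,L)$ and take values in $[c_1,c_2]$. For $\nu=1$ the same holds for the products $f_\omega\otimes f_{\omega'}$, and for $\nu=2$ the marginals of $f_\omega$ are uniform.

Changing one sign changes the law of the sample by a divergence of at most $Ca^2nM^{-2\beta-\nu}\le1$. Under the uniform prior, each sign is therefore misidentified with probability at least $c$ by any rule. This is Assouad's argument \citep[Section 2.7]{Tsybakov}, and it gives $\E\|\hat f-f_\omega\|_1\ge cM^{-\beta}$ for every randomized estimator $\hat f$. By Pinsker's inequality, $\E D(f_\omega\|\hat f)\ge cn^{-2\beta/(2\beta+\nu)}$.

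Let $p$ be a product of such densities with independent random signs. Use $d$ factors if $\nu=1$. If $\nu=2$, use $\lceil k/2\rceil$ factors and make the remaining coordinates uniform. In both cases $p\in\mathcal H(k,0)$. By the chain rule, $D(p\|\hat q)$ is at least the sum over factors of the expected divergence from the factor to the conditional density of $\hat q$ given the earlier coordinates of a fresh observation. Those coordinates, and the data from the other factors, are independent of the signs and data of the factor in question. They act only as randomization, so the bounds add. This gives $cdn^{-2\beta/(2\beta+1)}$ and $ckn^{-\beta/(\beta+1)}$ for arbitrary estimators.

\medskip\noindent\textbf{A family with hubs and leaves.}
Let $\phi(x)=\sqrt3(2x-1)$, so that $\int\phi=0$ and $\int\phi^2=1$. Let $a_0\le1/10$ be a small positive constant. Take integers $m\ge2$ and $s\ge1$ with $m+s\le d$, numbers $a,b\in[0,a_0]$, and set
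\[
\kappa=a_0\sqrt{(\log m)/n}\le a_0 .
\]
For $\theta\in\{1,\dots,m\}^s$ define $p_\theta$ as follows. Draw an unobserved uniform sign $Z$. Given $Z$, draw hubs $Y_1,\dots,Y_m$ independently from the density $1+aZ\phi$. Given all of these, draw leaves $U_1,\dots,U_s$ independently, with $U_i$ having density
\[
1+\bigl\{bZ+\kappa(\phi(Y_{\theta_i})-aZ)\bigr\}\phi .
\]
The remaining coordinates are independent and uniform.

We have $\E[\phi(Y_j)\mid Z]=aZ$ and $\E(\phi(Y_j)-aZ)^2=1-a^2$. Direct integration shows that every bivariate marginal has the form $1+\varrho\,\phi\otimes\phi$, where
\[
\varrho=\begin{cases}
a^2&\text{for two hubs},\\
ab+\kappa(1-a^2)\mathbf 1\{\theta_i=j\}&\text{for leaf $i$ and hub $j$},\\
b^2+\kappa^2(1-a^2)\mathbf 1\{\theta_i=\theta_{i'}\}&\text{for leaves $i$ and $i'$},
\end{cases}
\]
and $\varrho=0$ for all other pairs. So Assumption~\ref{assump} holds if $a_0$ is small. Call the edge between leaf $i$ and hub $\theta_i$ \emph{planted}. The mutual information $J(\varrho)$ of a pair satisfies $J'(0)=0$ and $J''\ge1/2$. Hence
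\begin{equation}\label{eq.J}
J(\varrho')-J(\varrho)\ge\varrho(\varrho'-\varrho)/2\qquad(0\le\varrho\le\varrho').
\end{equation}
Compare $p_\theta$ with the one-edge density that keeps the law of $(Y_1,Y_2)$ and makes all other coordinates independent and uniform. By convexity in $Z$, the chain rule, and the bound $D(1+x\phi\,\|\,1)\le x^2$,
\begin{equation}\label{eq.miss}
\Delta_k\le(m-2)a^2+s(b^2+\kappa^2).
\end{equation}

Give $\theta$ the uniform prior. We claim that every randomized estimator of $\theta_i$ satisfies
\begin{equation}\label{eq.test}
\P(\hat\theta_i=\theta_i)\le m^{-1/4}\le2^{-1/4}.
\end{equation}
To see this, reveal the other entries of $\theta$ and the $n$ latent signs. Let $Q_j$ be the law of the enlarged sample when $\theta_i=j$, and let $Q$ be its law when $\kappa$ is replaced by zero for leaf $i$. Then $\E_Q(dQ_j/dQ)^2\le(1+2\kappa^2)^n\le\sqrt m$. Two applications of the Cauchy-Schwarz inequality give
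\[
\frac1m\sum_jQ_j(\hat\theta_i=j)\le\frac{m^{1/4}}{m}\sum_jQ(\hat\theta_i=j)^{1/2}\le m^{-1/4}.
\]

\medskip\noindent\textbf{The term $k(\log d)/n$.}
Take $a=b=0$, $s=\lfloor k/2\rfloor$ and $m=d-s\ge(d+1)/2$. Then $p_\theta$ is supported by the planted edges, so $\Delta_k=0$. The entries of $\theta$ are independent under the posterior; let $\pi_{ij}$ be the posterior probability that $\theta_i=j$. The Bayes estimator for Kullback-Leibler loss is the posterior mean density
\[
\bar q=\prod_i\Bigl(1+\kappa\phi(u_i)\sum_j\pi_{ij}\phi(y_j)\Bigr).
\]
By the chain rule, \eqref{eq.equiv}, and the orthonormality of the $\phi(Y_j)$,
\[
D(p_\theta\|\bar q)\ge c\kappa^2\sum_i(1-\pi_{i\theta_i})^2 .
\]
Applying \eqref{eq.test} to a draw from the posterior gives $\E\pi_{i\theta_i}\le2^{-1/4}$. The Bayes risk is thus at least $cs\kappa^2\ge ck(\log d)/n$. This completes the lower bound $c\,\psi_n(k)$.

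\medskip\noindent\textbf{The last term, for all forest estimators.}
Given an estimator supported by a forest $F$, let $\hat\theta_i$ be the first hub adjacent to leaf $i$ in $F$, or hub $1$ if there is none. Let $W$ be the number of leaves with $\hat\theta_i\ne\theta_i$, and let $g$ be the number of planted edges in $F$. By \eqref{eq.test}, $\E W\ge cs$. By Proposition~\ref{prop.cl}, the excess risk is at least $I(T_k)-I(F)$.

Put $\Delta'=\Delta\wedge k$ and take
\[
a=a_0,\qquad b=\frac a4\sqrt{\Delta'/k},\qquad s=\lfloor k/2\rfloor,\qquad m=2+\lfloor\Delta'/4\rfloor .
\]
Since $k\ge2$, we have $m-1+s\le k$. Also $\log m\asymp\log(2+\Delta')$. If $\kappa>ab$, then $\sqrt{k\Delta'(\log m)/n}\le Ck(\log d)/n$ and there is nothing more to prove. So assume that $\kappa\le ab$. Then \eqref{eq.miss} gives $p_\theta\in\mathcal H(k,\Delta)$.

Let $J_0=J(ab)$, $J_1=J(ab+\kappa(1-a^2))$ and $J_2=J(a^2)$. Then $J_0\le J_1\le J_2$, and a pair of leaves has weight at most $J_0$. A spanning tree of the hubs together with the planted edges is a forest with at most $k$ edges, so $I(T_k)\ge(m-1)J_2+sJ_1$. The forest $F$ has at most $m-1+s$ edges among the hubs and leaves. If $h\le m-1$ of them join two hubs, then
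\[
I(T_k)-I(F)\ge(m-1-h)(J_2-J_0)+(s-g)(J_1-J_0).
\]
Let $N$ be the number of leaves with at least two neighboring hubs. These leaves and the hubs span at least $h+2N$ edges of $F$ on $m+N$ nodes, so $N\le m-1-h$. A leaf with $\hat\theta_i\ne\theta_i$ is either one of these or lacks its planted edge. Therefore $W\le(m-1-h)+(s-g)$, and the excess risk is at least $(J_1-J_0)W$. By \eqref{eq.J}, its expectation is at least
\[
c\,s\,b\,\kappa\ge c\sqrt{k\Delta'\log(2+\Delta')/n}.
\]

\medskip\noindent\textbf{The last term, for estimators with $k$ edges.}
If $\Delta\wedge d<4k$, then $\Delta\wedge d\le4\Delta'$ and the preceding bound suffices. Otherwise take $a=b=a_0$, $s=k$ and $m=\lfloor(\Delta\wedge d)/2\rfloor$. Then $m+s\le d$, and $p_\theta\in\mathcal H(k,\Delta)$ by \eqref{eq.miss}.

The $k$ planted edges form a forest and have equal weights. By \eqref{eq.J}, this weight exceeds that of every other pair by at least $c\kappa$. If $|F|\le k$, the excess risk is therefore at least $c\kappa(k-g)$. A leaf with $\hat\theta_i\ne\theta_i$ either lacks its planted edge or is joined to a hub by an edge that is not planted. Each possibility applies to at most $k-g$ leaves, so $W\le2(k-g)$. The Bayes excess risk is at least
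\[
ck\kappa\ge ck\sqrt{\log(2+(\Delta\wedge d))/n},
\]
as required. \qed

\subsection{Proof of Lemma~\ref{lem.rival}}

The function $r_{vzu}$ is an average of values of $r_{zu}$, so it takes values in $[\alpha,1/\alpha]$. The density $p_vp_ur_{vzu}$ is a marginal of $p_{vz}p_{zu}/p_z$. By the data processing inequality, $D(p_{vu}\|p_vp_ur_{vzu})\le I(X_v;X_u\mid X_z)$. The first claim follows from \eqref{eq.equiv}.

Let $\varphi(x)=x\log x-x+1$ and $\Phi(r)=\int\varphi(r)\,p_vp_u$, so that $\Phi(r_{vu})=I_{vu}$. Write $r_{vz}=\alpha+(1-\alpha)\tilde r$. Then $\tilde r\ge0$ and $\int\tilde r\,p_z\,dx_z=\int\tilde r\,p_v\,dx_v=1$. Moreover,
\[
r_{vzu}=\alpha+(1-\alpha)\int\tilde r\,r_{zu}\,p_z\,dx_z .
\]
Since $\varphi$ is convex and $\varphi(1)=0$, Jensen's inequality gives $\Phi(r_{vzu})\le(1-\alpha)I_{zu}$. By symmetry, also $\Phi(r_{vzu})\le(1-\alpha)I_{vz}$. For a rival it follows that $\Phi(r_{vzu})\le(1-\alpha^2)I_{vu}$. The function $\sqrt\varphi$ is Lipschitz on $[\alpha,1/\alpha]$, and $\sqrt{\Phi(r)}=\|\sqrt{\varphi(r)}\|$. By the triangle inequality,
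\[
\bigl(1-\sqrt{1-\alpha^2}\bigr)\sqrt{I_{vu}}\le\sqrt{\Phi(r_{vu})}-\sqrt{\Phi(r_{vzu})}\le C\|r_{vu}-r_{vzu}\| .
\]
This proves the second claim. \qed

\subsection{Proof of Lemma~\ref{lem.branch}}

For a connected set $A$, let $\Delta(A)\ge0$ be the divergence from the law of $X_A$ to its approximation \eqref{eq.forest} on the subtree induced by $A$. Then $\Delta(V)=\Delta_T$. By Proposition~\ref{prop.cl}, adjacent sets satisfy
\[
\Delta(A\cup B)=\Delta(A)+\Delta(B)+\gamma(A,B).
\]
So if the blocks are merged into $V$, two adjacent sets at a time, the values of $\gamma$ along the way sum to at most $\Delta_T$. We use three merging orders.

Contract the blocks and root the resulting tree. Fix a depth-first preorder, and the mirror preorder in which the children of every block are visited in reverse. For a block $A$ other than the root, let $B_A$ and $B_A'$ be the unions of the blocks that precede $A$ in the two orders. Both sets are connected and adjacent to $A$. Together they contain every block outside the subtree rooted at $A$. Adding the blocks one at a time in each order gives
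\[
\sum_A\gamma(A,B_A)\le\Delta_T,\qquad\sum_A\gamma(A,B'_A)\le\Delta_T .
\]
Next let $S_{A,1},S_{A,2},\dots$ be the node sets of the subtrees rooted at the children of $A$. Work from the leaves to the root, merging each $A$ with these sets in turn. Enlarging $A$ cannot decrease $I(X_A;X_{S_{A,j}})$, and it leaves the joining edge unchanged. Hence $\sum_A\sum_j\gamma(A,S_{A,j})\le\Delta_T$. Let $\cB_A$ consist of the sets $S_{A,j}$ and, unless $A$ is the root, of $B_A$ and $B_A'$. \qed

\medskip
We record two consequences for the remaining proofs. Let $A$ and $B$ be adjacent through the edge $ab$, with $a\in A$ and $b\in B$. For $v\in A$ and $u\in B\setminus\{b\}$,
\begin{equation}\label{eq.cond}
\gamma(A,B)\ge I(X_A;X_B)-I(X_A;X_b)=I(X_A;X_B\mid X_b)\ge I(X_v;X_u\mid X_b).
\end{equation}
The symmetric bound holds if $v\ne a$. A rival is not in $T$ and so differs from $ab$. By Lemma~\ref{lem.rival},
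\begin{equation}\label{eq.cross}
I_{vu}\le C\gamma(A,B)\quad\text{for every rival $vu$ with $v\in A$ and $u\in B$}.
\end{equation}
Let $\delta_v$ be the number $\gamma_{\{v\}}$ of Lemma~\ref{lem.branch} for the partition into single nodes. Then \eqref{eq.cond}, \eqref{eq.cross} and Lemma~\ref{lem.rival} give
\begin{equation}\label{eq.single}
\sum_v\delta_v\le3\Delta_T,\qquad I_{vu}\le C\delta_v\ \text{ for every rival }vu,\qquad\|r_{vu}-r_{vzu}\|^2\le C\delta_v .
\end{equation}
The last inequality holds for every pair $vu\notin T$, with $z$ the neighbor of $v$ on the path to $u$ in $T$.

\subsection{Proof of Lemma~\ref{lem.log}}

Put $\rho=(2+\Delta_T)/m$. We may assume that $\rho\le1/4$, since otherwise $\log(1+m)\le C\ell$. In particular, $m\ge8$. Root $T$ at $v$, and write $u'$ for the parent of $u$. From the $m$ given nodes, discard the node of $B$ nearest to $v$ and all nodes with $\delta_u>12\rho$. By \eqref{eq.single} there are at most $m/4$ of the latter. The set $N$ that remains has at least $m/2$ nodes, and $u'\in B$ for all $u\in N$.

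We construct a test function that distinguishes the law $P$ of $(X_v,X_B)$ from the product $Q$ of the laws of $X_v$ and $X_B$. For $u\in N$ let $M_u=r_{vu}-r_{vu'u}$. Then $|M_u|\le1/\alpha$, and Lemma~\ref{lem.rival} gives $\|M_u\|^2\ge c_0t$ for a constant $c_0$. Put $t_0=\alpha c_0t$ and $h_u=t_0M_u/\|M_u\|^2$. Then
\[
|h_u|\le1,\qquad\langle h_u,M_u\rangle=t_0,\qquad\|h_u\|^2\le t_0 .
\]
Define
\[
\bar h_u(x_v,x_{u'})=\int h_u(x_v,x_u)\,p(x_u|x_{u'})\,dx_u,\qquad
g_u=h_u(X_v,X_u)-\bar h_u(X_v,X_{u'}).
\]
Under $Q$, the function $\bar h_u$ is the conditional expectation of $h_u$ given $(X_v,X_{u'})$. Hence $\|\bar h_u\|\le\|h_u\|$, $\E_Qg_u=0$ and $\E_Qg_u^2\le t_0$. Under $P$,
\[
\E_Pg_u=\langle h_u,r_{vu}\rangle-\langle h_u,r_{vu'u}\rangle=t_0 .
\]

Next we show that the $g_u$ are nearly uncorrelated under $Q$. Take two nodes of $N$ and name them $u$ and $z$ so that $u$ is not an ancestor of $z$. For $a\in\{z,z'\}$ we then have $a\ne u$, and the path from $u$ to $a$ begins with the edge $uu'$. Let $f$ be a bounded function of $(x_v,x_a)$. If $a=u'$, then $\E_Q[g_uf]=0$. Otherwise
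\[
\E_Q[g_uf]=\int h_u(x_v,x_u)\,f(x_v,x_a)\,(r_{ua}-r_{uu'a})(x_u,x_a)\;p_v\,p_u\,p_a .
\]
By the Cauchy-Schwarz inequality and \eqref{eq.single}, this is at most $C\sqrt{\delta_u}\,\|h_u\|\,\|f\|$ in absolute value. Taking $f=h_z$ and $f=\bar h_z$ gives $|\E_Qg_ug_z|\le Ct\sqrt\rho$.

The average $g=|N|^{-1}\sum_{u\in N}g_u$ therefore satisfies
\[
|g|\le2,\qquad\E_Pg=t_0,\qquad\E_Qg=0,\qquad\E_Qg^2\le Ct(1/m+\sqrt\rho)\le Ct\sqrt\rho .
\]
For $\theta>0$ and $|x|\le2$ we have $e^{\theta x}\le1+\theta x+e^{2\theta}x^2$. The Donsker-Varadhan inequality yields
\[
I(X_v;X_B)\ge\theta t_0-\log\E_Qe^{\theta g}\ge\theta t_0-Ce^{2\theta}t\sqrt\rho .
\]
With $\theta=\frac14\log(1/\rho)$ this becomes $t\log(1/\rho)\le C(I(X_v;X_B)+t)$. Since $\log m=\log(1/\rho)+\ell$, the lemma follows. \qed

\subsection{Proof of Theorem~\ref{thm.ties}}

The edges of a forest can be assigned to distinct endpoints. So for a forest $G$ of rivals, \eqref{eq.single} gives $I(G)\le C\sum_v\delta_v\le C\Delta_T$.

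Now apply Lemma~\ref{lem.branch} to the given blocks. By \eqref{eq.cross}, $\iota(\cN_A)\le C\gamma_A$, and so $\sum_A\iota(\cN_A)\le C\Delta_T$.

Fix a block $A$ and an index $j\le|\cN_A|$, and let $t=I_{(j)}$. Label each of the $j$ heaviest pairs of $\cN_A$ by its endpoint $v\in A$ and by a set $B\in\cB_A$ that contains its other endpoint. Let $j_1$ be the number of nodes that occur in labels, and $j_2$ the number of sets. By \eqref{eq.single} and \eqref{eq.cross},
\[
j_1t\le C\sum_{v\in A}\delta_v,\qquad t\le j_2t\le C\gamma_A .
\]
Some label $(v,B)$ is carried by $m\ge j/(j_1j_2)$ pairs. The edge of $T$ that joins $A$ to $B$ has weight at most $\tau$, so $I(X_v;X_B)\le I(X_A;X_B)\le\gamma_A+\tau$. By Lemma~\ref{lem.log},
\[
t\log(1+j)\le t\log j_1+t\log j_2+t\log(1+m)\le C\Bigl(\sum_{v\in A}\delta_v+\ell\gamma_A+\tau\Bigr).
\]
The right side does not depend on $j$, so it bounds $\Gamma(\cN_A)$. Summing over $A\in\mathcal A$, and using $\sum_v\delta_v\le3\Delta_T$ and $\sum_A\gamma_A\le3\Delta_T$, completes the proof. \qed

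\end{document}
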